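# The Price of Order in (Multi)Set-based Higher-order Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

# Abstract

A higher-order graph neural network can save a factor of about $k!$ in memory by storing features on unordered (multi)sets of $k$ nodes in place of $k$-tuples. We determine how much of this saving is compatible with the full power of the $k$-dimensional Weisfeiler-Leman algorithm. The feature of a multiset is allowed to transform under any linear representation of the symmetric group. We prove that the least sufficient feature dimension is $(\gamma+o(1))^k$, where $\gamma\in[2,4]$ is given by a variational formula. Our main contribution is the lower bound, which turns any character of prime order of a permutation group into a pair of hard graphs of bounded degree. It holds for any depth, number of channels and aggregation function, and for multisets larger than $k$ by a small constant factor.

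# 1 Introduction

The expressive power of graph neural networks (GNNs) is usually measured against the Weisfeiler-Leman (WL) hierarchy. Architectures that match $k$-WL keep $n^k$ features on a graph with $n$ nodes, which limits their use. A natural economy is to identify tuples that differ only in their order. This leaves $\binom{n+k-1}{k}$ multisets, or $\binom nk$ sets.

Between these designs lies a wide range of intermediate ones. A multiset can store a vector that changes by a fixed linear map whenever its elements are reordered. The trivial representation of the symmetric group $S_k$ gives the (multi)set-based models. The regular representation, of dimension $k!$, gives back the tuple-based models. In this work we find the smallest dimension at which no expressive power is lost, up to a subexponential factor.

## 1.1. Related work

Xu et al. [2019] and Morris et al. [2019] related GNNs to 1-WL, and the latter introduced set-based higher-order networks. Morris et al. [2020] proposed the tuple-based variants $\delta$-$k$-WL and $\delta$-$k$-LWL. Our starting point is the thesis of Vasileiou [2023], which defines their set and multiset analogues. It proves that tuples are at least as expressive as multisets, and multisets at least as expressive as sets, and it studies experimentally whether the saving is worth the loss. Zhao et al. [2022] studied a similar multiset algorithm and conjectured that it is as expressive as $k$-WL.

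Features that transform under reorderings of a subgraph appear in natural graph networks [de Haan et al., 2020] and in $P$-tensor networks [Hands et al., 2024]. Maron et al. [2019] showed that universal networks for the alternating group need tensors of high order. That result concerns a prescribed symmetry group and does not give indistinguishable graphs.

Our construction extends the graphs of Cai et al. [1992], taken over long grids as in Fürer [2001]. The upper bound uses standard tools for permutation groups. Locating a simple quotient on a single block is an idea also used by Babai [2016]. Induction over blocks is the usual way to build asymmetric colorings [Dolfi, 2000], and the signed tensor powers in Section 5.3 are those of Berele and Regev [1987].

## 1.2. Present work

Theorem 3.2.1 shows that the feature dimension needed to match $k$-WL is $(\gamma+o(1))^k$. Of the factor $k!$, an exponential part is therefore unavoidable, and the rest can be saved.

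The main step is to show that ordinary graphs force large representations. We attach to a Cai-Fürer-Immerman (CFI) graph small gadgets, called registers, on which a few ordered nodes can hold the values of many edges. A network of limited order has to use many registers at once. Reordering the nodes in a register changes the stored values, and recording this change requires an irreducible representation of exponential dimension.

As usual in this area, the positive result asserts that suitable update functions exist. It bounds the stored features, and not the number of parameters.

## 1.3. Document structure

Section 2 fixes notation and lists the known results we use. Section 3 defines the networks and states the main theorem. Section 4 proves the lower bound. Section 5 proves the matching upper bound and estimates $\gamma$. Section 6 concludes.

# 2 Preliminaries

## 2.1. Basic notation

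Let $[n]=\{1,\dots,n\}$, and write $\{\!\{\dots\}\!\}$ for multisets. Graphs are finite and undirected, with node labels from a countable alphabet. The *atomic type* $\mathrm{atp}(\mathbf v)$ of a tuple records the labels, equalities and adjacencies of its entries. The tuple $\phi_j(\mathbf v,w)$ is $\mathbf v$ with its $j$-th entry replaced by $w$. Permutations act on positions by $(\pi\mathbf v)_i=v_{\pi^{-1}(i)}$.

## 2.2. Weisfeiler-Leman algorithms

The algorithm $k$-WL starts from $C_0=\mathrm{atp}$ and computes

$$C_{t+1}(\mathbf v)=\Big(C_t(\mathbf v),\ \big(\{\!\{C_t(\phi_j(\mathbf v,w))\mid w\in V(G)\}\!\}\big)_{j\in[k]}\Big).$$

The variant $\delta$-$k$-WL also records whether $w$ is adjacent to $v_j$, and $\delta$-$k$-LWL uses only the neighbors $w$ of $v_j$.

For $k\ge2$, $k$-WL distinguishes $G$ and $H$ exactly when Spoiler wins the bijective game with $k$ pairs of pebbles [Cai et al., 1992, Hella, 1996]. In each round Spoiler lifts a pair, Duplicator chooses a bijection $V(G)\to V(H)$, and Spoiler places the pair on a node of his choice and its image. He wins when the pebbles no longer define a partial isomorphism.

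## 2.3. Permutation groups

For a permutation group $\Lambda$, let $\Lambda_{(U)}$ be the pointwise stabilizer of $U$. The set $U$ is a *base* if $\Lambda_{(U)}=1$. A coloring is *asymmetric* if only the identity preserves it. A *giant* is a symmetric or alternating group in its natural action. We use four published results.

- **(F1)** A primitive group of degree $m$ that is not a giant has a base of size at most $\max\{\sqrt m,25\}$ [Halasi et al., 2019].
- **(F2)** Such a group has an asymmetric coloring with at most three colors, with five exceptions that need four. These are $\mathrm{PGL}(2,5)$, $\mathrm{PSL}(3,2)$, $\mathrm{AGL}(3,2)$, $M_{11}$ and $M_{12}$, in degrees $6,7,8,11,12$ [Seress, 1997, Dolfi, 2000; tabulated in Devillers et al., 2019].
- **(F3)** A subgroup of a product of nonabelian simple groups that projects onto every factor is a product of full diagonal subgroups, over a partition of the factors [Scott, 1980].
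- **(F4)** Suppose a primitive group has a regular nonabelian minimal normal subgroup with a simple factor $T$. Then the normalizer of $T$ in a point stabilizer induces every inner automorphism of $T$. This is part of the O'Nan-Scott theorem [Liebeck et al., 1988].

We also use that the irreducible representations of $S_k$ are defined over $\mathbb Q$, and that there are $2^{O(\sqrt k)}$ of them.

# 3 Multiset-based networks with equivariant features

## 3.1. Proposed architectures

Let $\rho$ be a representation of $S_K$ on a finite-dimensional real vector space $W$.

**Definition 1.** A *network of order $K$, reach $r$ and type $\rho$* computes features $f^{(t)}_G:V(G)^K\to W$ for $t\ge0$. The feature $f^{(0)}_G(\mathbf v)$ is a function of $\mathrm{atp}(\mathbf v)$. The feature $f^{(t+1)}_G(\mathbf v)$ is an arbitrary function of the multiset

$$\Big\{\!\!\Big\{\Big(\mathrm{atp}(\mathbf{vw}),\ \big(f^{(t)}_G((\mathbf{vw})\circ\alpha)\big)_{\alpha:[K]\to[K+r]}\Big)\ \Big|\ \mathbf w\in V(G)^r\Big\}\!\!\Big\}.\tag{3.1}$$

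We require, for all graphs and layers, that

$$f^{(t)}_G(\pi\mathbf v)=\rho(\pi)f^{(t)}_G(\mathbf v)\qquad(\pi\in S_K).\tag{3.2}$$

The network *distinguishes* two graphs if, at some layer, their multisets of pairs $(\mathrm{atp}(\mathbf v),f^{(t)}(\mathbf v))$ differ.

By Equation 3.2 it suffices to store one vector per multiset, for an arbitrary ordering of its elements.

Equation 3.1 is deliberately general, since it lets a layer inspect $r$ further nodes and all the features among them. Reach $1$ already covers the local, global and folklore aggregations. With $\rho$ trivial it covers all six (multi)set-based algorithms of Vasileiou [2023] and the multiset algorithm of Zhao et al. [2022]. Set-based models are included by assigning a dummy value to tuples with repeated entries.

## 3.2. Main result

Let $\Delta\le S_a$, let $p$ be prime, and let $\chi:\Delta\to\mathbb Z_p$ be a surjective homomorphism. Put $\omega=e^{2\pi i/p}$. A *$\chi$-vector* in a complex representation is a vector $z\neq0$ with $\sigma z=\omega^{\chi(\sigma)}z$ for all $\sigma\in\Delta$.

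**Definition 2.** Let $b(\Delta,\chi)$ be the least dimension of an irreducible representation of $S_a$ that contains a $\chi$-vector. Set

$$\gamma=\sup_{a,\Delta,\chi}\ b(\Delta,\chi)^{1/a}.$$

**Theorem 3.2.1.** *We have $2\le\gamma\le4$, and the following statements hold.*

1. *For every $\varepsilon\in(0,1)$ there is an $\eta>0$ with the following property. For all large $k$, all $K\le(1+\eta)k$ and all $r\ge1$, there are two graphs of bounded degree with $O(k^2r)$ nodes that $k$-WL distinguishes. No network of order $K$ and reach $r$ distinguishes them, unless its type has an irreducible constituent of dimension at least $(\gamma-\varepsilon)^k$. The implied constants depend only on $\varepsilon$.*
2. *There is a representation $\rho$ of $S_k$ of dimension at most $\gamma^k2^{O(\sqrt k)}$ such that each of $k$-WL, $\delta$-$k$-WL and $\delta$-$k$-LWL is matched, round by round, by a network of order $k$ and type $\rho$ that uses the same neighborhoods.*

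Hence the least feature dimension with which $k$-multisets attain the power of $k$-WL is $(\gamma+o(1))^k$. Part 1 concerns irreducible constituents, so adding channels cannot circumvent it.

**Corollary 3.2.2.** *A network that stores tensors of order $s$, indexed by the members of each $k$-multiset, needs $s=\Omega(k/\log k)$ to match $k$-WL. In particular, invariant features do not suffice for large $k$.*

*Proof.* Every constituent of $(\mathbb R^k)^{\otimes s}$ has dimension at most $k^s$. ■

The case $s=0$ shows that the conjecture of Zhao et al. [2022] fails for large $k$.

# 4 Lower bound

In this section we prove the following theorem and deduce part 1 of Theorem 3.2.1.

**Theorem 4.0.1.** *Fix $\Delta\le S_a$ and a surjective homomorphism $\chi:\Delta\to\mathbb Z_p$. For all $g,K,r\ge1$ there are graphs $G,H$ of bounded degree with $O(gKr)$ nodes such that:*

1. *$k$-WL distinguishes $G$ and $H$ whenever $k\ge ag+pa+6$.*
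2. *A network of order $K$ and reach $r$ does not distinguish them if all irreducible constituents of its type have dimension less than $b(\Delta,\chi)^m$, where $m=g-(K-ag)$.*

## 4.1. Construction

Put $q=pa+1$. Take a grid with $gq$ rows and $L=(K+1)(r+1)$ columns, and orient its edges rightward and downward. Divide the rows into $g$ *bundles* of $q$ consecutive rows. A *twist* is a map $\tau$ from the grid vertices to $\mathbb Z_p$.

The graph $G(\tau)$ consists of the following classes of nodes. Each class has its own label.

**CFI part.**

1. Each grid edge $e$ has a class $E_e=\mathbb Z_p$.
2. Each grid vertex $u$ has a class $X_u$. Its nodes are the assignments $x$ of values in $\mathbb Z_p$ to the edges at $u$ whose outgoing sum minus incoming sum is $\tau(u)$. The node $x$ is adjacent to $x_e\in E_e$.

**Registers.** For each bundle $J$ and each gap between consecutive columns, we add the following classes.

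3. A *register* $R=[a]\times\mathbb Z_p^J$. Its *fibers* are the sets $\{i\}\times\mathbb Z_p^J$.
4. For each row $l\in J$ and each $h\in[a]$, a class $P_{l,h}=[a]\times\mathbb Z_p$. The node $(i,z)\in R$ is adjacent to $(i,z_l)\in P_{l,h}$.
5. For each row $l\in J$, a class $F_l=\Delta\times\mathbb Z_p^a$. The node $(\sigma,x)$ is adjacent to $(\sigma h,x_h)\in P_{l,h}$ for every $h$. It is also adjacent to $\chi(\sigma)+\sum_hx_h\in E_e$, where $e$ is the edge of row $l$ in this gap.

The classes *of row $l$* are its classes $X_u$, its horizontal classes $E_e$, and its classes $P_{l,h}$ and $F_l$. The classes *of a bundle* are its registers and the classes of its rows. The classes *of column $c$* are its classes $X_u$, its vertical classes $E_e$, and all classes in the gap to its right.

**Symmetries.** Let $\sigma\in\Delta$ and $s_1,\dots,s_a\in\mathbb Z_p^J$. At one register, define

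$$
\begin{aligned}
(i,z)&\mapsto(\sigma i,\ z+s_i)&&\text{on }R,\\
(i,y)&\mapsto(\sigma i,\ y+s_{i,l})&&\text{on }P_{l,h},\\
(\sigma',x)&\mapsto\big(\sigma\sigma',\ (x_h+s_{\sigma'h,l})_h\big)&&\text{on }F_l.
\end{aligned}
$$

These maps preserve the edges in items 4 and 5, provided that the class $E_e$ of row $l$ is shifted by

$$\chi(\sigma)+\sum_i s_{i,l}.\tag{4.1}$$

Now shift every class $E_e$ by an arbitrary amount, shift the classes $X_u$ accordingly, and apply at each register any map above whose shifts agree. This gives an isomorphism $G(\tau)\to G(\tau')$, where $\tau'-\tau$ is the net outflow of the shifts.

Let $G=G(0)$. Let $H_c$ have twist $1$ at the top vertex of column $c$ and twist $0$ elsewhere. Shifting along the top row gives an isomorphism $H_{c'}\to H_c$ that moves only classes of the columns between $c$ and $c'$, inclusive. Put $H=H_1$. All classes have bounded size and are joined to boundedly many other classes, so the bounds on size and degree hold.

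## 4.2. Theoretical results

We first show that ordered pebbles can use the registers.

**Lemma 4.2.1.** *Spoiler wins on $G,H$ with $ag+q+5$ pairs of pebbles.*

*Proof.* Spoiler always chooses nodes of $G$, and Duplicator must answer in the class with the same label. To *pebble an edge* $e$ is to pebble $0\in E_e$; call the answer $d_e$. To *pebble a register* is to pebble its nodes $(1,0),\dots,(a,0)$.

**Claim 1.** *Suppose a register and an edge $e$ of its bundle and gap are pebbled. Then $d_e$ is determined by the answers in the register, or else Spoiler wins with two further pairs.*

Let $l$ be the row of $e$. Spoiler can pebble $(\mathrm{id},0)\in F_l$, and the answer $(\sigma,x)$ must satisfy $d_e=\chi(\sigma)+\sum_hx_h$. For any $h$ he can then pebble $(h,0)\in P_{l,h}$, and the answer must be $(\sigma h,x_h)$. So the answer to the register node $(h,0)$ must have the form $(\sigma h,z)$ with $z_l=x_h$. The register answers thus determine the only possible $(\sigma,x)$, and with it $d_e$.

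**Claim 2.** *If all edges at $u$ are pebbled, then the net outflow of the values $d_e$ at $u$ is the twist of $H$ at $u$, or else Spoiler wins with one further pair.*

This follows by pebbling the zero assignment in $X_u$.

Spoiler processes the grid column by column, and each column from top to bottom. He keeps the values $d_e$ of all edges leaving the processed region. For the horizontal edges he uses one register per bundle, and the single vertical edge is pebbled directly.

To process a bundle, he pebbles its $q$ edges on the left and lifts the pebbles from its register. He then goes through its $q$ vertices. At each he pebbles the right and lower edges, and then lifts the left and upper ones. Finally he pebbles the register on the right and lifts the $q$ horizontal edges. Edges and registers that are missing at the boundary are skipped.

This uses at most $ag$ pairs on registers, $q+3$ on edges, and two for the claims. By Claims 1 and 2, the net outflow of the processed region always equals its total twist. At the end the outflow is $0$ and the twist is $1$, so Duplicator must have lost. ■

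For the rest of the section, fix a network as in part 2 of Theorem 4.0.1. Its features are invariant under isomorphisms. Call a column *free* for a tuple if no entry lies in a class of that column. Such a tuple belongs to every $G(\tau)$ with $\tau$ supported on its free columns.

The next lemma is the central step. It says that a twist can be moved past the entries of a tuple without changing its feature.

**Lemma 4.2.2.** *If the columns $c<c'$ are free for a $K$-tuple $\mathbf v$, then $f^{(t)}_{H_c}(\mathbf v)=f^{(t)}_{H_{c'}}(\mathbf v)$ for every $t$.*

*Proof.* For $x\in\mathbb Z_p$, consider twists supported on these two columns, with sum $x$ on column $c$ and sum $1-x$ on column $c'$. Vertical shifts in a free column fix $\mathbf v$. So the feature of $\mathbf v$ depends only on $x$, and we call it $y_x$. We must show that $y_0=y_1$.

For each bundle, count the positions of $\mathbf v$ whose entries lie in its classes between the two columns. Call the bundle *crowded* if there are more than $a$ such positions. Call it *tight* if there are exactly $a$, one in each fiber of a single register.

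Suppose first that some bundle is neither crowded nor tight. Between the two columns, each of its registers then has a fiber without entries. Since $q>a$, some row $l$ of the bundle has no entries in its classes there. Shift row $l$ by $1$ from $c$ to $c'$. At each register take $\sigma=\mathrm{id}$ and $s_{i,l}=1$ for one unoccupied fiber $i$, with all other shifts zero. This isomorphism fixes $\mathbf v$, so $y_0=y_1$.

Otherwise every bundle accounts for at least $a$ positions. At most $K-ag$ bundles are then crowded, so at least $m$ are tight.

Consider a tight bundle with entries $(1,z_1),\dots,(a,z_a)$, and identify their positions with $[a]$. For $\sigma\in\Delta$, put $s_i=z_{\sigma i}-z_i$. The resulting map sends $(i,z_i)$ to $(\sigma i,z_{\sigma i})$. Since $\sum_is_i=0$, Equation 4.1 shows that it shifts every row of the bundle by $\chi(\sigma)$.

Extend these shifts along the bundle from $c$ to $c'$, where there are no other entries. The twist of column $c$ grows by $q\chi(\sigma)=\chi(\sigma)$, and $\mathbf v$ is mapped to $\sigma^{-1}\mathbf v$. Equation 3.2 gives

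$$\rho(\sigma)\,y_x=y_{x+\chi(\sigma)}.\tag{4.2}$$

For $s\in\mathbb Z_p\setminus\{0\}$, put $\hat y_s=\sum_x\omega^{-sx}y_x\in W\otimes\mathbb C$, and suppose $\hat y_s\ne0$. By Equation 4.2 it is an $s\chi$-vector for each of $m$ copies of $\Delta$ that act on disjoint sets of positions.

The same holds for a nonzero projection of $\hat y_s$ to an irreducible constituent of $\rho$. Projecting further, it holds in an irreducible summand $W_1\otimes\dots\otimes W_m$ of the restriction of this constituent to $S_a^m$. The common eigenspace in this summand is the tensor product of the eigenspaces of the factors. So every $W_i$ contains an $s\chi$-vector.

The representation $W_i$ is defined over $\mathbb Q$, so by Galois conjugation it also contains a $\chi$-vector. Hence the constituent has dimension at least $b(\Delta,\chi)^m$, contrary to our assumption.

All $\hat y_s$ with $s\neq0$ therefore vanish, and $y_x$ does not depend on $x$. ■

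**Proposition 4.2.3.** *If column $c$ is free for $\mathbf v$, then $f^{(t)}_G(\mathbf v)=f^{(t)}_{H_c}(\mathbf v)$ for every $t$.*

*Proof.* We use induction on $t$. For $t=0$ the atomic types agree.

For the step, split the columns into $K+1$ intervals of length $r+1$. One interval $I$ is entirely free for $\mathbf v$. By Lemma 4.2.2 we may assume that $c\in I$.

Fix a sequence of $r$ labels, and consider the tuples $\mathbf w\in V(G)^r$ with these labels. Some column $c'\in I$ is free for all the tuples $\mathbf{vw}$. By the inductive hypothesis, $\mathbf w$ contributes the same element to the multiset in Equation 3.1 in $G$ and in $H_{c'}$.

The isomorphism $\psi:H_{c'}\to H_c$ moves only classes in $I$, so it fixes $\mathbf v$. Thus $\mathbf w\mapsto\psi(\mathbf w)$ is a bijection onto the tuples of $H_c$ with these labels, and it preserves contributions. Taking all label sequences shows that the two multisets agree. ■

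*Proof of Theorem 4.0.1.* Part 1 is Lemma 4.2.1. For part 2, fix a sequence of $K$ labels and a column $c$ that is free for tuples with these labels. By Proposition 4.2.3, these tuples have the same atomic types and features in $G$ and in $H_c\cong H$. Taking all label sequences finishes the proof. ■

*Proof of Theorem 3.2.1, part 1.* The constant $\gamma$ is finite by Proposition 5.3.2 below. Choose $a,\Delta,\chi$ such that $b=b(\Delta,\chi)$ satisfies $b^{1/a}>\gamma-\varepsilon$. Choose $\eta>0$ with $b^{1/a-\eta}>\gamma-\varepsilon$, and put $g=\lfloor(k-pa-6)/a\rfloor$.

For $K\le(1+\eta)k$ we have $m\ge(1/a-\eta)k-O(1)$. So $b^m\ge(\gamma-\varepsilon)^k$ for large $k$, and Theorem 4.0.1 applies. ■

# 5 Upper bound

We now show that the construction of Section 4 is optimal. Call a representation *universal* if every subgroup of $S_k$ is the stabilizer of a nonzero vector. We first obtain a small universal representation, and then use it to encode WL colors.

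## 5.1. Stabilizers

Put $\beta=\lceil\sqrt k\rceil+26$. By (F1), a primitive group of degree at most $k$ that is not a giant has a base of size less than $\beta$.

**Lemma 5.1.1.** *Let $\Lambda\le S_k$, and let $\varphi$ be a homomorphism from $\Lambda$. Let $T$ be a simple factor of a nonabelian minimal normal subgroup $M$ of $\varphi(\Lambda)$.*

1. *There are a set $U\subseteq[k]$ with $|U|\le\beta$ and a subgroup $1<Q<T$ such that $\varphi(\Lambda_{(U)})$ normalizes $T$ and $Q$.*
2. *For each subgroup $1<Q<T$ there is a set $U$ with $|U|\le\beta$ such that $\varphi(\Lambda_{(U)})$ normalizes $T$, and some $T$-conjugate of $Q$ is not conjugate to $Q$ under $\varphi(\Lambda_{(U)})$.*

*Proof.* Start with the partition of $[k]$ into singletons. Repeatedly choose a nontrivial orbit of $\Lambda$ on the parts, and merge these parts along a system of minimal blocks, each of size at least two. The kernels of the actions on the successive partitions increase from $1$ to $\Lambda$. Let $N$ be the first kernel whose image contains $M$, and let $N'$ be the preceding one. Then $\varphi(N')\cap M=1$.

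For a block $B$ of parts merged at this step, let $N_{(B)}$ be the subgroup of $N$ that fixes every member of $B$. These subgroups are normal in $N$, and their intersection is $N'$. If $T$ lies in the images of two normal subgroups, then $T=[T,T]$ lies in the image of their intersection. Hence there is a block $B$ such that $X=\varphi(N_{(B)})$ does not contain $T$. The group $X\cap M$ is normal in $M$, so it is a product of other simple factors.

We have $[\Lambda_{(B)},N]\le N_{(B)}$. So conjugation by $\varphi(\Lambda_{(B)})$ fixes the elements of $T$ modulo $X\cap M$. Since it permutes the simple factors of $M$, it centralizes $T$.

The stabilizer of $B$ induces a primitive group on $B$. Suppose this group has a base of size at most $\beta$, and let $U$ contain one point from each member of the base. Then $\Lambda_{(U)}\le\Lambda_{(B)}$, and both statements follow because $T$ is nonabelian and simple.

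Otherwise the primitive group is a giant and $|B|\ge\beta+2$. The group $\varphi(N)/X$ contains a copy of $T$, and it is a quotient of the normal subgroup $N/N_{(B)}$ of this giant. So it is $\mathrm{Alt}(B)$ or $\mathrm{Sym}(B)$. Its perfect normal subgroup $MX/X$ is $\mathrm{Alt}(B)$, and $T$ is the only simple factor of $M$ outside $X$. The stabilizer of $B$ therefore normalizes $T$, and it acts on $T\cong\mathrm{Alt}(B)$ through its action on $B$.

For statement 1, fix a point in one member of $B$, and let $Q$ be the stabilizer of that member in $T$.

For statement 2, fix a point in each of $\beta$ members of $B$. If the conclusion failed, the normalizer of $Q$ in $\mathrm{Sym}(B)$ would be $\beta$-transitive. It would then be primitive with no base of size less than $\beta$, and so it would be a giant. This is impossible, since $Q$ is not normal in $\mathrm{Alt}(B)$. ■

**Lemma 5.1.2.** *Let $\Delta\le S_k$ act primitively, but not necessarily faithfully, on a set $\Xi$. Suppose the induced group has a nonabelian minimal normal subgroup $M$. Then $\Delta_{(U)}$ is intransitive on $\Xi$ for some $U\subseteq[k]$ with $|U|\le3\beta$.*

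*Proof.* Write $M=T_1\times\dots\times T_\ell$. The group $M$ is transitive on $\Xi$, so each point stabilizer in $\Delta$ permutes the factors transitively. For $\xi\in\Xi$, let $Q_\xi$ be the projection of $M_\xi$ to $T_1$.

*Case 1: $1<Q_\xi<T_1$.* The map $\xi\mapsto Q_\xi$ is equivariant under the normalizer of $T_1$, and its image is a $T_1$-conjugacy class. Lemma 5.1.1(2) gives the required set.

*Case 2: $Q_\xi=T_1$.* The proper subgroup $M_\xi$ of $M$ projects onto every factor. By (F3), after renumbering, its projection to $T_1\times T_2$ is the graph of an isomorphism $\alpha_\xi:T_1\to T_2$. This holds for every $\xi$, since the groups $M_\xi$ are conjugate in $M$.

Choose $U_1$ and $Q<T_1$ by Lemma 5.1.1(1). The map $\xi\mapsto\alpha_\xi(Q)$ is equivariant under all elements that normalize $T_1$, $T_2$ and $Q$. These include the elements of $T_2$, so its image contains a $T_2$-conjugacy class. Choose $U_2$ for a member of this class by Lemma 5.1.1(2). Then $\Delta_{(U_1\cup U_2)}$ is intransitive.

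*Case 3: $Q_\xi=1$.* Here $M$ is regular. Let $\Lambda\le\Delta$ be the normalizer of $T_1$. It acts on the set $\Xi'$ of orbits of $T_2\times\dots\times T_\ell$, on which $T_1$ is regular.

By (F4), the group that $\Lambda$ induces on $\Xi'$ also contains the opposite regular group $T'$, which centralizes $T_1$. Both are minimal normal subgroups. Each point stabilizer in $T_1\times T'$ is the graph of an isomorphism. The argument of Case 2 gives sets $U_1,U_2$ such that $\Lambda_{(U_1\cup U_2)}$ is intransitive on $\Xi'$.

Finally, Lemma 5.1.1(1) gives a set $U_0$ with $\Delta_{(U_0)}\le\Lambda$. Take $U=U_0\cup U_1\cup U_2$. ■

**Proposition 5.1.3.** *The group $S_k$ has a universal representation of dimension at most $\gamma^k2^{O(\sqrt k)}$.*

*Proof.* Let $W$ be the direct sum of $(\mathbb R^k)^{\otimes3\beta}$ and one copy of each irreducible representation of dimension at most $\gamma^k$. Since $\gamma\ge2$, it has the stated dimension.

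For $\Gamma\le S_k$, let $W^\Gamma\ne0$ be its space of fixed vectors. It suffices to show that no larger subgroup fixes $W^\Gamma$ pointwise. A vector of $W^\Gamma$ outside finitely many proper subspaces then has stabilizer $\Gamma$.

So let $\Gamma$ be maximal in some $\Delta\le S_k$. We find a vector fixed by $\Gamma$ and not by $\Delta$. The action of $\Delta$ on $\Xi=\Delta/\Gamma$ is primitive.

Suppose the induced group has a nonabelian minimal normal subgroup. By Lemma 5.1.2, $\Delta\ne\Gamma\Delta_{(U)}$ for a set $U$ of at most $3\beta$ points. List $U$ as a tuple of length $3\beta$. Its $\Gamma$-orbit is smaller than its $\Delta$-orbit, so the sum over its $\Gamma$-orbit is the required vector.

Otherwise the induced group has a regular normal elementary abelian $p$-subgroup. Let $A\le\Delta$ be its preimage, and let $\chi_0:A\to\mathbb Z_p$ be a surjection that factors through it. Let $\Gamma_0$ be the stabilizer of $\chi_0$ under conjugation by $\Gamma$. Then $\chi(\alpha\sigma)=\chi_0(\alpha)$, for $\alpha\in A$ and $\sigma\in\Gamma_0$, defines a homomorphism $A\Gamma_0\to\mathbb Z_p$.

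By Definition 2, $W\otimes\mathbb C$ contains a $\chi$-vector $z$. The vector $\sum_{\sigma\in\Gamma/\Gamma_0}\sigma z$ is fixed by $\Gamma$. Its summands are eigenvectors of $A$ for distinct nontrivial characters, so it is not fixed by $A$. Its real or imaginary part is the required vector. ■

## 5.2. Equivalence with refinement algorithms

*Proof of Theorem 3.2.1, part 2.* Let $\rho$ on $W$ be given by Proposition 5.1.3, and choose an invariant norm on $W$. Fix one of the three algorithms. Let $\mathcal C_t$ be the countable set of its colors in round $t$, over all graphs.

We have $\phi_{\pi(j)}(\pi\mathbf v,w)=\pi\phi_j(\mathbf v,w)$. By induction on $t$, the color $C_t(\pi\mathbf v)$ is determined by $\pi$ and $C_t(\mathbf v)$. So $S_k$ acts on $\mathcal C_t$.

Choose a representative of each orbit, and map it to a nonzero vector with the same stabilizer. Scale these vectors so that different orbits receive different norms. This extends to an equivariant injection $e_t:\mathcal C_t\to W$.

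The features $f^{(t)}=e_t\circ C_t$ satisfy Equation 3.2, and they separate exactly the tuples that $C_t$ separates. The update decodes its inputs with $e_t^{-1}$, performs one round of the algorithm, and encodes with $e_{t+1}$. ■

These networks exchange messages only between multisets that are neighbors in the sense of Vasileiou [2023]. For $\delta$-$k$-LWL, only local neighbors are used.

## 5.3. Bounds on the constant

Let $E=\mathbb C^2\oplus\mathbb C^2$, where the first summand is even and the second is odd. For a finite set $\Omega$, let $W(\Omega)=\bigotimes_{x\in\Omega}E$. Permutations act with the sign rule: exchanging two adjacent odd factors contributes $-1$. Tensor products of parity-preserving maps respect this rule.

The trace of a permutation on $W(\Omega)$ is $4^c$ if it has $c$ cycles, all of odd length, and is $0$ otherwise. Its trace composed with the parity operator has a factor $2-2$ for each cycle. So for $\Omega\neq\emptyset$ the module is *balanced*: its even and odd parts are isomorphic. An embedding between balanced modules can always be chosen to preserve parity.

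**Lemma 5.3.1.** *Let $P$ be primitive on $B$, where $P$ is not a giant or $2\le|B|\le4$. Then $W(B)$ contains four copies of the regular representation of $P$.*

*Proof.* A basis of $W(B)$ is indexed by the 4-colorings of $B$. The orbit of an asymmetric coloring spans a regular representation. If its four color frequencies are not all equal, permuting the colors gives at least four different frequency vectors, and hence four such orbits.

By (F2), this leaves only $S_4$, $\mathrm{AGL}(3,2)$ and $M_{12}$. For an irreducible character $\psi$, we have $\mathrm{Re}\,\psi(\sigma)\ge-\psi(1)/2$ when $\sigma$ has order 3, and $\mathrm{Re}\,\psi(\sigma)\ge-\psi(1)$ always. The trace formula gives the following bounds on the multiplicity of $\psi$.

| Group | Order | Nonidentity elements of odd order (number, cycles) | Multiplicity at least |
|---|---|---|---|
| $S_4$ | 24 | order 3: $(8,2)$ | $8\psi(1)$ |
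| $\mathrm{AGL}(3,2)$ | 1344 | order 3: $(224,4)$; order 7: $(384,2)$ | $22\psi(1)$ |
| $M_{12}$ | 95040 | order 3: $(1760,6)$, $(2640,4)$; order 5: $(9504,4)$; order 11: $(17280,2)$ | $106\psi(1)$ |

Each bound exceeds $4\psi(1)$. ■

**Proposition 5.3.2.** $2\le\gamma\le4$.

*Proof.* For the lower bound, let $\Delta=S_h\times S_h\le S_{2h}$, and let $\chi$ be the parity of the second factor. By Pieri's rule, only the shapes $(h+1,1^{h-1})$ and $(h,1^h)$ contain a $\chi$-vector. Both have dimension $\binom{2h-1}{h}$. Now let $h\to\infty$.

For the upper bound, we show by induction on $|\Omega|$ that every one-dimensional character of every $\Delta\le\mathrm{Sym}(\Omega)$ occurs in $W(\Omega)$. This is clear for $\Delta=1$.

Otherwise, choose a nontrivial orbit and a system $\mathcal B$ of minimal blocks in it, each of size at least two. Let $P$ be the primitive group induced on a block $B$. We choose a parity-preserving embedding into $W(B)$ for one block and transport it to the others by $\Delta$.

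*Case 1: Lemma 5.3.1 applies.* We can embed $\mathbb C[O_B]\otimes E$ in $W(B)$, where $O_B$ is a set on which $P$ acts regularly. Let $\bar\Omega$ be $\Omega$ with each block replaced by one point. The tensor product of the embeddings is a $\Delta$-equivariant embedding

$$\mathbb C\Big[\prod_{B\in\mathcal B}O_B\Big]\otimes W(\bar\Omega)\longrightarrow W(\Omega).$$

The stabilizer $\Delta_o$ of an element $o\in\prod_BO_B$ acts faithfully on $\bar\Omega$. By the inductive hypothesis, the restriction of our character to $\Delta_o$ occurs in $W(\bar\Omega)$. The left side contains $\mathrm{Ind}_{\Delta_o}^{\Delta}W(\bar\Omega)$, so Frobenius reciprocity finishes this case.

*Case 2: $P$ is a giant and $|B|\ge5$.* Let $\hat B$ be the set of the two orientations of $B$, that is, its orderings up to even permutations. Then $W(\hat B)$ is the sum of eight trivial and eight sign representations of $\mathrm{Sym}(B)$.

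The trivial representation occurs in $W(B)$ once for each monomial of degree $|B|$ in two commuting and two anticommuting variables, hence $4|B|$ times. The sign occurs equally often, since odd permutations have trace zero. So $W(\hat B)$ embeds in $W(B)$. Replacing each block by its two orientations gives a smaller set $\hat\Omega$ and an embedding $W(\hat\Omega)\to W(\Omega)$.

The kernel of the action of $\Delta$ on $\hat\Omega$ lies in $\prod_B\mathrm{Alt}(B)$. It is normal in $\Delta$, so it is trivial or projects onto every factor. By (F3) it is perfect. Our character therefore factors through the action on $\hat\Omega$, and the inductive hypothesis applies.

Since $\dim W([a])=4^a$, we obtain $\gamma\le4$. ■

This completes the proof of Theorem 3.2.1.

## 5.4. Future work

Our lower bound covers every aggregation function, while our upper bound uses one that is injective on multisets of features. A plain sum need not be injective here, because the reordered copies of a vector satisfy linear relations. We do not know whether exponential dimension suffices with sum aggregation.

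We have not computed the numerical value of $\gamma$. We also leave open whether plain set-based networks, at some order depending only on $k$, subsume $k$-WL on all graphs.

# 6 Conclusion

Storing features on unordered multisets is compatible with the full power of $k$-WL, and the least feature dimension for which this holds is $(\gamma+o(1))^k$. Below this exponential rate, power is lost already on graphs of bounded degree, whatever the depth, the number of channels or the aggregation function. At this rate, the $n^k$ features of a tuple-based network can be replaced by $(\gamma+o(1))^k\binom{n+k-1}{k}$ real numbers without any loss.
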